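\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Speed Limits for 3D Robot Swarms That Turn\\ Slower Than the Ascending Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies 3D robots with constant speed $s$ and turn rate at most $u$, guided by an external direction that may rotate at a higher rate $\omega_m$. Let $\eps=u/\omega_m<1$. No robot can be guaranteed to follow the direction, but the centroid of a bounded, non-degenerate swarm can. For set-point controllers, which assign headings through a scheduled map of the present direction, we prove that the supremum of the centroid speed is exactly $\frac23\eps s$. Twelve centrally supervised robots reach every lower positive speed. The converse is a sharp inequality for contractions of the sphere. For arbitrary causal controllers and large swarms, the supremum lies between $\frac34\eps s$ and $\eps s$, and its deficit from $s$ is asymptotic to $2(1-\eps)s$ as $\eps\to1$.
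\end{abstract}

\noindent\textbf{Keywords:} Multi-agent systems, source seeking, attitude control, input constraints, performance limits.

\section{Introduction}

Gas plumes bent by gusts and pollutants carried by currents produce signals whose direction of increase can swing quickly. The vehicles suited to long searches, such as fixed-wing aircraft, hold a nearly constant speed and turn slowly. It is therefore natural to ask how fast a team of them can advance along a direction that none of them can follow.

Acuaviva et al.~\cite{acuaviva} showed how a swarm with a suitable non-degenerate deployment obtains an ascending direction $m_d$ from its readings. Bautista and Garc\'ia de Marina~\cite{source} supplied the low-level control in 3D. Assuming $\|\dot m_d\|\le\omega_m$, they use a high enough gain on $\mathrm{SO}(3)$ to align every robot with $m_d$ and keep the deployment non-degenerate. Their inputs are unconstrained. If the turn rate is capped at $u<\omega_m$, no controller can guarantee their alignment objective (Remark~\ref{rem:single}). They observe that steering only the centroid along $m_d$ would suffice, but do not pursue this option.

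In this paper, we quantify how far that option extends their result. As in their alignment analysis, $m_d$ is treated as an external signal with a bounded rate. Let $\eps=u/\omega_m<1$.
\begin{itemize}
\item If headings are set-points computed from the present value of $m_d$ (Definition~\ref{def:sp}), the optimal centroid speed is exactly $\frac23\eps s$, as a supremum. Twelve robots suffice, and more do not help. A third of the speed is thus lost as soon as $u$ drops below $\omega_m$.
\item With memory and enough robots, the optimum is at least $\frac34\eps s$, while no causal controller exceeds $\eps s$. For small $\eps$, the upper bound improves to $(\frac\pi4+O(\eps))\eps s$.
\item Memory also removes the jump. Over all causal controllers and swarm sizes, the optimum is $s\,[1-2(1-\eps)+O((1-\eps)^{4/3})]$ as $\eps\to1$.
\end{itemize}
The constructions use a central supervisor. They keep the deployment bounded and non-degenerate from every non-degenerate initial deployment and all initial attitudes.

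The closest earlier work is on centroid tracking by planar constant-speed unicycles, due to Klein and Morgansen~\cite{klein} and Sun et al.~\cite{sun}. We borrow their separation of velocity control from spacing control. The feasibility conditions in \cite{sun} concern the speeds of the vehicles. In 3D, Scardovi et al.~\cite{scardovi} stabilize parallel, circular and helical formations. The contrast between set-point and history-dependent laws is familiar from redundant manipulators~\cite{baker}. Our converse for set-points rests on an inequality for maps of the sphere (Proposition~\ref{prop:sphere}) that is, to our knowledge, new. Its proof follows the classical method of null Lagrangians, or calibrations~\cite{harvey}.

Section~\ref{sec:pre} sets up the model and the problem. Section~\ref{sec:limits} proves the speed limits. Section~\ref{sec:control} builds the controllers and ends with the main theorem. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:end} lists what remains open.

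\section{Preliminaries and Problem Statement}\label{sec:pre}

Lipschitz constants on the unit sphere $\Sph$ refer to the geodesic distance. We write $\avg{\cdot}$ for the mean over $\Sph$ with respect to area, $\Pi_b=I-bb^\top$ for the projection onto $b^\perp$, and $w^\wedge$ for the matrix of the map $y\mapsto w\times y$.

\subsection{Robot Kinematics}

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\R^3$, attitude $R_i\in\mathrm{SO}(3)$ and heading $b_i=R_ie_1$, with
\[
\dot p_i=sb_i,\qquad \dot R_i=R_i\omega_i^\wedge,\qquad\|\omega_i\|\le u .
\]
We choose units in which $s=\omega_m=1$, so that $u=\eps$. Every heading curve is then $\eps$-Lipschitz. Conversely, the input $\omega_i=R_i^\top(b_i\times\dot b_i)$ realizes any $\eps$-Lipschitz curve that starts at $b_i(0)$. We therefore design headings directly.

\begin{lemma}[Capture]\label{lem:capture}
Let $h(t)\in\Sph$ be $\eta$-Lipschitz and let $\eta'>\eta$. From any starting point, an $\eta'$-Lipschitz curve depending causally on $h$ can reach $h$ within time $\pi/(\eta'-\eta)$ and coincide with it afterwards.
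\end{lemma}
\begin{proof}
Solve $\dot Q=(h\times\dot h)^\wedge Q$ with $Q(t_0)=I$, so that $h(t)=Q(t)h(t_0)$. Take the curve $Q(t)\beta(t)$, where $\beta$ moves along a shortest arc from the starting point to $h(t_0)$ at speed $\eta'-\eta$ and then stops.
\end{proof}

\subsection{The Ascending Direction and the Tracking Problem}

Let $p_c=\frac1N\sum_ip_i$ and $x_i=p_i-p_c$. The \emph{deployment} $x\in\R^{3N}$ stacks the $x_i$. It is \emph{non-degenerate} if $P=\frac1N\sum_ix_ix_i^\top$ is positive definite. A \emph{reference} is any $1$-Lipschitz curve $m_d:[0,\infty)\to\Sph$. A \emph{controller} assigns $\eps$-Lipschitz headings to each initial state and reference. It is causal: $b_i(t)$ depends on the reference only through its restriction to $[0,t]$. It may be centralized and have unlimited memory.

\begin{remark}\label{rem:single}
For $\eps<1$, individual alignment cannot be guaranteed. Fix a controller and a delay $\tau>0$, and put $b_1(t)=b_1(0)$ for $t<0$. By Lemma~\ref{lem:capture}, a reference built on successive intervals of length $\tau$ can capture $-b_1(t-\tau)$. From then on, the angle between $b_1$ and $m_d$ is at least $\pi-\eps\tau$.
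\end{remark}

\begin{problem}\label{prob}
Given $N\ge4$, a speed $v\in[0,1]$ and a tolerance $\delta\in[0,1]$, design a controller with the following property. For each initial state with non-degenerate deployment there are $T,C>0$ such that, for every reference,
\begin{enumerate}
\item[(i)] $\|\dot p_c(t)-v\,m_d(t)\|\le\delta$ for all $t\ge T$;
\item[(ii)] $\|x(t)\|\le C$ and $\lambda_{\min}(P(t))\ge1/C$ for all $t\ge0$.
\end{enumerate}
\end{problem}

\begin{defn}[Set-Point Controller]\label{def:sp}
A solution of Problem~\ref{prob} is a \emph{set-point controller} if $b_i(t)=f_i(m_d(t),z(t))$ for $t\ge T$, and every frozen value of the scheduling variable $z$ meets the specifications. That is, each $f_i(\cdot,z):\Sph\to\Sph$ is $\eps$-Lipschitz and
\begin{equation}\label{eq:frozen}
\Big\|\frac1N\sum_if_i(m,z)-vm\Big\|\le\delta\qquad\text{for all }m\in\Sph .
\end{equation}
The variable $z$ may be generated in any causal way, for example from the positions.
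\end{defn}

Exact tracking of the desired attitude of \cite{source} corresponds to $f_i(m)=m$. If the headings are functions of $m_d(t)$ and $t$ alone, both conditions on frozen values are automatic. Constant references give \eqref{eq:frozen}, and two references that leave $m$ and $m'$ at time $t$ and meet at their midpoint give the Lipschitz bound.

A speed $v$ is \emph{achievable} if, for every $\delta\in(0,1]$, Problem~\ref{prob} has a solution for some $N$. Let $V(\eps)$ be the supremum of the achievable speeds, and let $V_{\rm sp}(\eps)$ be the same supremum for set-point controllers.

\section{Speed Limits for Ascending Direction Tracking}\label{sec:limits}

\subsection{Set-Point Controllers}

We first determine how well a contraction of the sphere can agree with the identity on average.

\begin{prop}\label{prop:sphere}
Let $0<\eps<1$. Every $\eps$-Lipschitz map $f:\Sph\to\Sph$ satisfies
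\begin{equation}\label{eq:sphere}
\avg{m^\top f(m)}\le\tfrac23\,\eps .
\end{equation}
Consequently, $V_{\rm sp}(\eps)\le\frac23\eps$.
\end{prop}
\begin{proof}
We combine four functions of zero mean with two pointwise inequalities. For Lipschitz maps $X,Y,Z:\Sph\to\R^3$, put
\[
[X,Y,Z]=\tfrac12X^\top(\partial_1Y\times\partial_2Z+\partial_1Z\times\partial_2Y),
\]
where $\partial_1,\partial_2$ are the derivatives along a positively oriented orthonormal tangent basis. Stokes' theorem for the form $\det(X,Y,dZ)$ shows that $\avg{[X,Y,Z]}$ is symmetric in its three arguments. If $X$ does not vanish, then $\avg{[X,X,X]/\|X\|^3}$ is the degree of $X/\|X\|$. Both facts pass from smooth to Lipschitz maps by mollification.

At a point $m$ where $f$ is differentiable, choose a unit vector $n$ orthogonal to $m$ and $f$. Let $A$ be the matrix of $df$ from the basis $(n\times m,n)$ to the basis $(n\times f,n)$. Both bases are positively oriented, and $\|A\|_2\le\eps$. Put $c=m^\top f$ and $J=\det A$. Then $\partial_1m\times\partial_2m=m$, $\partial_1f\times\partial_2f=Jf$, and
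\begin{equation}\label{eq:mixed}
\partial_1f\times\partial_2m+\partial_1m\times\partial_2f=A_{11}f+A_{22}m+(\text{a multiple of }n).
\end{equation}
By the symmetry above, the following functions have zero mean:
\begin{align*}
Z_1&=2[m,f,m]-2[f,m,m]=cA_{11}+A_{22}-2c,\\
Z_2&=2[f,f,m]-2[m,f,f]=A_{11}+cA_{22}-2cJ .
\end{align*}
Since $\avg J=\deg f$ is an integer and $|J|\le\eps^2<1$, we also have $\avg J=0$. Finally, let $X=f-\eps m$. The maps $f-\tau m$ with $0\le\tau\le\eps$ never vanish, so $X/\|X\|$ has degree zero:
\begin{equation}\label{eq:degree}
\avg{[X,X,X]/\|X\|^3}=0 .
\end{equation}

Now set $\alpha=\eps(\eps-A_{22})$, $\beta=J-\eps A_{11}$ and $S=\mathrm{diag}(-1,1)$. The eigenvalues of $A$ and of $SA$ have modulus at most $\eps$, so
\[
\alpha+\beta=\det(\eps I-A)\ge0,\qquad\alpha-\beta=\det(\eps I-SA)\ge0 .
\]
Hence $U_\pm=\frac12(1\pm c)(\alpha\pm\beta)\ge0$. Expanding, and using \eqref{eq:mixed} in the last equality, gives
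\begin{align}
(1+2\eps)U_+-(1-2\eps)U_-&=\alpha(2\eps+c)+\beta(1+2\eps c)\nonumber\\
&=\eps^2(2\eps-3c)-2\eps^2Z_1-\eps Z_2+J,\label{eq:id1}\\
(1-\eps)U_+-(1+\eps)U_-&=\alpha(c-\eps)+\beta(1-\eps c)=[X,X,X].\label{eq:id2}
\end{align}
Because $1-\eps\le\|X\|\le1+\eps$, equations \eqref{eq:degree} and \eqref{eq:id2} yield
\[
\frac{\avg{U_-}}{(1+\eps)^2}\le\avg{\frac{(1+\eps)U_-}{\|X\|^3}}
=\avg{\frac{(1-\eps)U_+}{\|X\|^3}}\le\frac{\avg{U_+}}{(1-\eps)^2}.
\]
Taking the mean of \eqref{eq:id1}, we conclude that
\[
\eps^2(2\eps-3\avg c)\ge\frac{(1+2\eps)(1-\eps)^2-(1-2\eps)(1+\eps)^2}{(1+\eps)^2}\avg{U_-}
=\frac{4\eps^3\avg{U_-}}{(1+\eps)^2}\ge0 .
\]
This is \eqref{eq:sphere}. For a set-point controller, \eqref{eq:frozen} gives $v-\delta\le\frac1N\sum_im^\top f_i(m,z)$ for all $m$. Averaging over $m$ gives $v\le\frac23\eps+\delta$.
\end{proof}

The identity map violates \eqref{eq:sphere} at $\eps=1$, where the degree need no longer vanish. The jump in the optimal speed is therefore topological.

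\subsection{Arbitrary Causal Controllers}

A causal controller must be ready for every continuation of the reference. The next lemma turns this into a constraint on the present headings.

\begin{lemma}\label{lem:ready}
Let $\eps<1$, and suppose that a controller satisfies \textup{(i)} with $\delta>0$. For every reference, every $t\ge T$ and every $e\in\Sph$,
\[
v\le\frac\eps N\sum_i\|b_i(t)\times e\|+\eps^2\arcsin|e^\top m_d(t)|+4\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Changing the sign of $e$ if needed, let $e^\top m_d(t)=-\sin\alpha$ with $\alpha\in[0,\pi/2]$. After time $t$, move the reference towards $e$ along a great circle at unit speed. By causality, this does not alter $b_i(t)$. Let $\tau=\sqrt\delta$. On $[t+\alpha,t+\alpha+\tau]$, condition (i) forces $e^\top\dot p_c$ to increase by at least $v\sin\tau-2\delta$. On the same interval,
\[
e^\top\dot b_i\le\eps\|b_i\times e\|\le\eps\|b_i(t)\times e\|+\eps^2(\alpha+\tau).
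\]
Average over $i$, integrate, divide by $\tau$, and use $\sin\tau\ge\tau-\tau^2$.
\end{proof}

\begin{prop}\label{prop:upper}
For $0<\eps<1$,
\begin{equation}\label{eq:upper}
V(\eps)\le\eps\min\Big\{1,\ \frac\pi4+\Big(\frac\pi2-1\Big)\eps\Big\},\qquad
1-V(\eps)\ge\frac{1-\eps^2}{1+14(1-\eps)^{1/3}} .
\end{equation}
\end{prop}
\begin{proof}
Let $v$ be achievable. Taking $e\perp m_d(t)$ in Lemma~\ref{lem:ready} and letting $\delta\to0$ gives the elementary acceleration bound $v\le\eps$. Averaging over $e$ instead completes the first inequality, since $\|b\times e\|$ and $\arcsin|e^\top m|$ have means $\pi/4$ and $\pi/2-1$.

For the second inequality, let $\theta=(1-\eps)^{1/3}$. If $\theta>1/2$, it follows from $v\le\eps$, so assume $\theta\le1/2$. Take $m_d(t)=(\cos t,\sin t,0)$. For a robot with heading $b$, put
\[
c=b^\top m_d,\qquad w=b^\top\dot m_d,\qquad r=\sqrt{c^2+w^2}=\|b\times e_3\| .
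\]
Then $|\dot c|\le2$ and $\dot w\le\eps\sqrt{1-w^2}-c$. Let $\tilde w$ be $w$ clipped to $[-\theta,\theta]$, and let $\tilde c$ be $2c$ clipped to $[0,1]$. Define $\psi=\tilde w\tilde c$ and $\kappa=\tilde c\,\mathbf 1_{\{|w|<\theta\}}\in[0,1]$. Since $\tilde c$ is constant for $c\ge1/2$, almost everywhere
\begin{equation}\label{eq:psi}
\dot\psi\le\kappa\big(\sqrt{1-w^2}-c\big)-\theta^3\kappa\sqrt{1-w^2}+8\theta(1-c).
\end{equation}
Where $\kappa>0$, we have $0<c\le r\le c+\theta$ and $\sqrt{1-w^2}\ge1-\theta$. Therefore
\[
\sqrt{1-w^2}-c=\frac{1-r^2}{\sqrt{1-w^2}+c}\le\frac{1+\theta}{1-\theta}(1-r)\le1-r+4\theta(1-c).
\]
Moreover, $\kappa\sqrt{1-w^2}\ge1-2(1-c)/\theta^2$ everywhere. Indeed, if the right side is positive, then $c>1/2$ and $w^2\le2(1-c)<\theta^2$, so $\kappa=1$ and the left side is at least $c$. Substituting both bounds into \eqref{eq:psi} gives
\[
\dot\psi\le\eps-r+14\theta(1-c).
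\]

For $t\ge T$, the swarm average of $c$ is at least $v-\delta$. By Lemma~\ref{lem:ready} with $e=e_3$, the swarm average of $r$ is at least $(v-4\sqrt\delta)/\eps$. Since $\psi$ is bounded, it follows that
\[
0\le\eps-(v-4\sqrt\delta)/\eps+14\theta(1-v+\delta).
\]
Letting $\delta\to0$ gives $v\le\eps^2+14\theta(1-v)$, which is the claim.
\end{proof}

\section{Geometric Control of the Swarm Centroid}\label{sec:control}

In the constructions below, $0<\eta<\eps<1$. The rate $\eta$ is spent on tracking, and the margin $\eps-\eta$ on maintaining the deployment.

\subsection{Tracking with Set-Points}

Give each robot an \emph{axis} $a\in\Sph$, and command the heading
\begin{equation}\label{eq:snell}
F(m,a)=\eta m+\mu(a^\top m)\,a,\qquad\mu(\tau)=\sqrt{1-\eta^2+\eta^2\tau^2}-\eta\tau>0 .
\end{equation}
This is Snell's law of refraction at a plane with normal $a$, with the outgoing ray always taken on the side of $a$. By an \emph{octahedron} we mean the six vectors $\pm q_1,\pm q_2,\pm q_3$ given by an orthonormal basis.

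\begin{prop}\label{prop:snell}
The map $F:\Sph\times\Sph\to\Sph$ is smooth, and it is $\eta$-Lipschitz in $m$. If $a_1,\dots,a_6$ form an octahedron, then
\begin{equation}\label{eq:oct}
\frac16\sum_{i=1}^6F(m,a_i)=\frac23\eta\,m\qquad\text{for all }m\in\Sph .
\end{equation}
\end{prop}
\begin{proof}
We have $F(m,a)=\eta\Pi_am+\sqrt{1-\eta^2\|\Pi_am\|^2}\,a$, which is a smooth unit vector. In polar coordinates about $a$, it keeps the longitude and maps the colatitude $\theta$ to $\beta=\arcsin(\eta\sin\theta)$. Its differential has singular values $\eta$ and $\eta|\cos\theta|/\cos\beta\le\eta$. Finally, $F(m,a)+F(m,-a)=2\eta\Pi_am$ and $\sum_k\Pi_{q_k}=2I$.
\end{proof}

By rotational symmetry, \eqref{eq:oct} gives $\avg{m^\top F(m,a)}=\frac23\eta$. Thus \eqref{eq:sphere} is attained for every Lipschitz constant below one.

\subsection{Tracking with Memory}

To pass this limit, the headings must depend on the path of the reference. Let $g$ be smooth and odd on $[-1,1]$, with $0\le g(c)\le1/(1+c)$ for $c\ge0$. Consider the feed-forward law
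\begin{equation}\label{eq:flow}
\dot h=\eta\,\Pi_h\big(\dot m_d-g(c)(h^\top\dot m_d)\,m_d\big),\qquad c=h^\top m_d .
\end{equation}
Put $\chi(c)=c+(1-c^2)g(c)\in[-1,1]$, and define
\[
\rho(c)=\frac1{1-\eta\chi(c)}\exp\int_0^c\frac{\eta(1-\tau g(\tau))}{1-\eta\chi(\tau)}\,d\tau,\qquad
v_g=\frac{\int_{-1}^1c\rho\,dc}{\int_{-1}^1\rho\,dc}<1 .
\]
Let $\nu_m$ be the probability measure on $\Sph$ with density proportional to $\rho(h^\top m)$. Its mean is $v_gm$.

\begin{prop}\label{prop:flow}
For every reference, the solutions of \eqref{eq:flow} are $\eta$-Lipschitz, and the flow from time $t_0$ to time $t$ carries $\nu_{m_d(t_0)}$ to $\nu_{m_d(t)}$. The speed $v_g$ can be made arbitrarily close to
\begin{equation}\label{eq:W}
W(\eta)=\frac\eta{4-\eta^2}\Big(2+\frac{2+\eta(E_+-E_-)}{E_++E_--2}\Big),\qquad E_\pm=2^{1/(1\mp\eta)},
\end{equation}
and $W(\eta)\ge\max\{\frac34\eta,\ \eta/(2-\eta)\}$.
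\end{prop}
\begin{proof}
Take a unit vector $n$ orthogonal to $h$ and $m_d$, and write $\dot m_d=\alpha\,n\times m_d+\beta n$. Then \eqref{eq:flow} reads $\dot h=\eta(\chi\alpha\,n\times h+\beta n)$, so $\|\dot h\|\le\eta$.

Let $w=h^\top\dot m_d$. Along solutions, $\dot c=w(1-\eta\chi)$. For a constant vector $q$, the field $\Pi_hq$ has divergence $-2h^\top q$ on $\Sph$. The field in \eqref{eq:flow} therefore has divergence
\[
-\eta w\big(2+(1-c^2)g'-3cg\big)=-\eta w(1+\chi'-cg)=-\frac{d}{dt}\log\rho(c).
\]
Liouville's formula now gives the claim about $\nu$.

Let $g$ tend pointwise to $\mathrm{sign}(c)/(1+|c|)$. For $c\ne0$, the density $\rho$ tends boundedly to $k(1+|c|)^{k-1}$, where $k=1/(1-\eta\,\mathrm{sign}\,c)$. This limit has mass $E_++E_--2$ and first moment
\[
\frac{\eta E_++1-\eta}{2-\eta}+\frac{\eta E_--1-\eta}{2+\eta}.
\]
The ratio of the moment to the mass is \eqref{eq:W}.

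The inequality $W(\eta)\ge\eta/(2-\eta)$ reduces to $\eta E_-\le1+\eta$, which holds because $E_-\le2$. The inequality $W(\eta)\ge\frac34\eta$ reduces to $G(\eta)+G(-\eta)\le2G(0)$, where
\[
G(\tau)=\big(2^{1/(1-\tau)}-1\big)\big(1-\tau-\tfrac34\tau^2\big).
\]
It suffices to show that $G$ is concave on $(-1,1)$. With $\ell=\ln2$, $k=1/(1-\tau)>\frac12$ and $\zeta=k\ell$,
\[
e^{-\zeta}G''=\ell k^3\big(\tfrac52\ell-\tfrac32-\tfrac34\zeta\big)+\tfrac32\big(e^{-\zeta}-1+\zeta-\tfrac12\zeta^2\big).
\]
The first bracket is below $\frac{17}8\ell-\frac32<0$. The second is negative because $\zeta>0$.
\end{proof}

The flow can distort a finite sample of $\nu$ over time, so the sample has to be refreshed.

\begin{lemma}\label{lem:sample}
Let $\eta<\eta'<\eps$ and $\delta'>0$. There are an integer $M$ and causally generated $\eta'$-Lipschitz curves $h_1,\dots,h_M$ on $\Sph$ whose mean is within $\delta'$ of $v_gm_d(t)$, for every reference and all $t\ge0$.
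\end{lemma}
\begin{proof}
Let $\tau=\pi/(\eta'-\eta)$, and fix an integer $K\ge4/\delta'$. By Gr\"onwall's inequality, the flow maps of \eqref{eq:flow} over intervals of length at most $K\tau$ have a Lipschitz constant $\Lambda$ independent of the reference. Choose a finite sample whose empirical measure is within $\delta'/(2\Lambda)$ of $\nu_{e_3}$ in the $1$-Wasserstein distance. To \emph{seed} it at time $t_0$, apply a rotation taking $e_3$ to $m_d(t_0)$, and then let it follow the flow. By Proposition~\ref{prop:flow}, its mean stays within $\delta'/2$ of $v_gm_d$ for a time $K\tau$.

Use $K$ batches of curves, all seeded at time $0$. At times $\tau,2\tau,\dots$, one batch, taken in cyclic order, starts to capture a newly seeded sample. By Lemma~\ref{lem:capture}, it finishes within time $\tau$. No sample is used for longer than $K\tau$, and at most one batch is off its sample at any time. The error is thus at most $\delta'/2+2/K\le\delta'$.
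\end{proof}

\subsection{Deployment Dispersion Analysis}

Both laws give the robots different headings, so the swarm would disperse if left alone. A supervisor prevents this by exchanging their roles. We call a \emph{mode} a causal rule for the headings that respects the turn rate and can be followed indefinitely.

\begin{lemma}[Supervisor]\label{lem:super}
Let $N\ge5$. Suppose that a family of modes and constants $T_0,\gamma>0$ have the following properties for all references.
\begin{enumerate}
\item[\textup{(S1)}] Within time $T_0$, the swarm can enter some mode from any state, and can pass from any mode to any other.
\item[\textup{(S2)}] The bound $\|\dot p_c-vm_d\|\le\delta$ holds in every mode and during the passages between modes.
\item[\textup{(S3)}] Each $y\in\R^{3N}$ determines a mode in which $\sum_iy_i^\top(b_i-vm_d)\le-\gamma\|y\|$. If $\delta=0$, this is required only when $\sum_iy_i=0$.
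\end{enumerate}
Then Problem~\ref{prob} has a solution that, after time $T$, uses only these modes and passages.
\end{lemma}
\begin{proof}
Suppose that the swarm is in a mode at time $T$. Let $y_i(t)=\int_T^t(b_i-vm_d)$, so that $\|\dot y\|\le K:=2\sqrt N$. If $\delta=0$, then $\sum_iy_i=0$. Divide time into periods of length $T_1=T_0+(KT_0+1)/\gamma$. At the start of each period, record $y^0=y$ and pass to the mode that (S3) assigns to $y^0$. The increment $\Delta$ of $y$ over the period satisfies $\|\Delta\|\le KT_1$ and $\Delta^\top y^0\le-\|y^0\|$. Hence
\[
\|y^0+\Delta\|^2\le\|y^0\|^2-2\|y^0\|+K^2T_1^2 .
\]
By induction, $\|x(t)-x(T)\|\le\|y(t)\|\le\frac12K^2T_1^2+2KT_1$ for all $t\ge T$. Including the entry into the first mode, the deployment changes by at most a constant $C_0$, independent of the state and of the reference.

The quantity $\sqrt{N\lambda_{\min}(P)}$ is the least singular value of $[x_1\cdots x_N]$, so it is $1$-Lipschitz in $x$. It remains to give an initial open-loop maneuver that raises it above $C_0+1$ without degeneracy.

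Choose $t_1>0$ so small that no input causes degeneracy on $[0,t_1]$. On this interval, let each nominal heading $b_i$ run along a great circle at speed $\eps/2$. Afterwards, turn the robots to fixed directions that affinely span $\R^3$, and let them fly straight. Then $P(t)/t^2$ tends to a positive definite matrix.

Now replace $b_i$ by the normalization of $b_i+\phi(t)\xi_i$, where $\phi\ge0$ is a smooth bump supported in $(0,t_1)$ and $\xi_i\in\R^3$ is small. The turn rate stays below $\eps$. The derivative of $p_i(t_1)$ with respect to $\xi_i$ at zero is $\int\phi\,\Pi_{b_i}dt$, which is positive definite. Thus, for $t\ge t_1$, the stacked trajectory $p(t)$ can be translated by any small vector of $\R^{3N}$.

Coplanar configurations are parametrized by a manifold of dimension $2N+3$. The translations that cause degeneracy at some time therefore lie in a $C^1$ image of a manifold of dimension $2N+4<3N$, which is a null set. Choose a translation outside this set, and wait until the singular value exceeds $C_0+1$.
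\end{proof}

For set-points, property (S3) comes from a matching lemma.

\begin{lemma}\label{lem:hall}
Let $w_1,\dots,w_6\in\R^3$ have zero sum and not all vanish. There is an octahedron, listed as $a_1,\dots,a_6$, such that $w_i^\top a_i\ge0$ for all $i$, with at least one strict inequality.
\end{lemma}
\begin{proof}
Consider the median of the six numbers $w_i^\top q$, defined as the mean of the middle two. It is continuous and odd in $q$, so it has a zero on every great circle. Choose orthogonal unit zeros $q_1,q_2$, and let $q_3=q_1\times q_2$. Join a vertex $a$ of this octahedron to the index $i$ if $w_i^\top a\ge0$.

A set of vertices containing an antipodal pair has all six indices as neighbors. Any other nonempty set has at most three elements. If it contains one of $\pm q_1,\pm q_2$, it has at least three neighbors, because the median is zero. Otherwise it is $\{q_3\}$ or $\{-q_3\}$, and it has a neighbor because $\sum_iw_i=0$. Every set of vertices thus has at least as many neighbors as elements, and Hall's theorem~\cite{hall} gives a perfect matching.

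Suppose that $w_i^\top a_i=0$ for all $i$ in this matching. Draw an arrow $i\to j$ when $w_i^\top a_j>0$. Every index with $w_i\ne0$ has an outgoing arrow. Following arrows from such an index, we either close a cycle or reach an index $j$ with $w_j=0$. In the latter case, close the cycle by sending $j$ to the starting index. Reassigning the vertices along the cycle keeps all the inequalities and makes at least one strict.
\end{proof}

\begin{prop}\label{prop:twelve}
For $N\in\{12,18,24,\dots\}$, a set-point controller solves Problem~\ref{prob} with $v=\frac23\eta$ and $\delta=0$.
\end{prop}
\begin{proof}
A mode splits the robots into groups of six, gives each group an octahedron of axes, and sets $b_i=F(m_d,a_i)$. By \eqref{eq:oct}, every group has mean velocity $vm_d$. By Lemma~\ref{lem:capture}, a mode can be entered in bounded time.

Since $F$ is smooth and $\eta<\eps$, each octahedron can be rotated rigidly at some fixed positive rate without exceeding the turn rate. Equation \eqref{eq:oct} holds throughout. To pass between modes, first rotate all the octahedra to a common one. Two robots in different groups can then exchange roles in three steps. Rotate one group by a symmetry of the octahedron until the two robots have the same axis, and hence the same heading. Swap their memberships. Then rotate that group back. There are at least two groups, so these exchanges generate all permutations of the roles. Finally, rotate each octahedron to its target. This proves (S1) and (S2).

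For (S3), let $y\ne0$ have $\sum_iy_i=0$. Choose the groups so that one contains two robots with different $y_i$. In a group where the $y_i$ have mean $\bar y$, equations \eqref{eq:snell} and \eqref{eq:oct} give
\[
\sum_iy_i^\top\big(F(m,a_i)-vm\big)=\sum_i\mu(a_i^\top m)\,(y_i-\bar y)^\top a_i .
\]
This vanishes if the $y_i$ of the group are equal. Otherwise, Lemma~\ref{lem:hall} with $w_i=\bar y-y_i$ gives axes that make it negative for all $m$ at once. Hence
\[
\min_{\text{modes}}\ \max_{m\in\Sph}\ \sum_{i=1}^Ny_i^\top\big(F(m,a_i)-vm\big)<0 .
\]
The left side is continuous and positively homogeneous in $y$, so compactness gives $\gamma$. Lemma~\ref{lem:super} now applies. The result is a set-point controller, with the list of axes as scheduling variable.
\end{proof}

\begin{prop}\label{prop:large}
Every positive speed $v_g$ is achievable.
\end{prop}
\begin{proof}
Write $v=v_g$ and fix $\delta\in(0,1]$. Choose an integer $Q\ge16/\delta$, and put $\delta'=(1-v)/(6Q)$. Take the $M$ curves of Lemma~\ref{lem:sample}. Partition the closed unit ball into $L$ cells of diameter at most $\delta'$, and let $n=LM$ and $N=Qn$.

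A mode has $(Q-2)L$ teams of $M$ robots, and $2n$ free robots. The members of each team follow $h_1,\dots,h_M$, and the free robots hold constant headings. By Lemma~\ref{lem:capture}, a mode can be entered in bounded time. To pass between modes, exchange the roles of two robots at a time, again by Lemma~\ref{lem:capture}, and then turn the free robots. Throughout a passage, the error is at most $\delta'+2(2n+2)/N\le\delta'+8/Q\le\delta$. This proves (S1) and (S2).

Given $y$, set aside the $n$ robots with the largest $\|y_i\|$. Let $r$ be the least of these $n$ norms, and let $\Sigma$ be their sum. Then $\Sigma\ge nr$ and $\Sigma\ge\|y\|/\sqrt N$. The other $y_i$ lie in the ball of radius $r$, which splits into $L$ cells of diameter at most $\delta'r$. Forming as many teams as possible inside cells would leave fewer than $LM=n$ of them over. We can therefore form $(Q-2)L$ teams, each inside one cell.

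Each free robot takes the heading $-y_i/\|y_i\|$, or any heading if $y_i=0$. It contributes at most $-(1-v)\|y_i\|$ to the sum in (S3). Comparing the $y_i$ of a team with that of one member shows that the team contributes at most $M\delta'r+2M\delta'r$. The total is at most
\[
3N\delta'r-(1-v)\Sigma\le-\tfrac12(1-v)\Sigma\le-\frac{1-v}{2\sqrt N}\|y\| .
\]
Thus (S3) holds, and Lemma~\ref{lem:super} applies.
\end{proof}

\begin{remark}
The inputs of both controllers involve $\dot m_d$, which \cite{source} treats as unknown. A filter removes this need. For $0<\delta_0<\pi/2$, let $\dot{\hat m}=\Pi_{\hat m}m_d/\sin\delta_0$ with $\hat m(0)=m_d(0)$. The angle $\vartheta$ between $\hat m$ and $m_d$ satisfies $\dot\vartheta\le1-\sin\vartheta/\sin\delta_0$, so $\vartheta\le\delta_0$ and $\|\dot{\hat m}\|\le1$. Hence $\hat m$ is a reference with a known derivative. Using it in place of $m_d$ adds at most $\delta_0$ to the error in (i) and preserves (ii).
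\end{remark}

We can now combine the limits with the constructions.

\begin{theorem}\label{thm}
Let $0<\eps=u/\omega_m<1$, and measure speeds in units of $s$.
\begin{enumerate}
\item[\textup{(a)}] For set-point controllers,
\[
V_{\rm sp}(\eps)=\tfrac23\,\eps .
\]
Every $v\in(0,\frac23\eps)$ is obtained with $\delta=0$, for each $N\in\{12,18,24,\dots\}$.
\item[\textup{(b)}] For arbitrary causal controllers, with $W$ as in \eqref{eq:W},
\[
\max\Big\{\frac34\eps,\ \frac\eps{2-\eps}\Big\}\le W(\eps)\le V(\eps)\le\eps\min\Big\{1,\ \frac\pi4+\Big(\frac\pi2-1\Big)\eps\Big\}.
\]
\item[\textup{(c)}] As $\eps\uparrow1$,
\[
V(\eps)=1-2(1-\eps)+O\big((1-\eps)^{4/3}\big).
\]
\end{enumerate}
For $\eps>1$, in contrast, $V_{\rm sp}(\eps)=V(\eps)=1$.
\end{theorem}
\begin{proof}
Part (a) follows from Propositions~\ref{prop:sphere} and~\ref{prop:twelve}. Propositions~\ref{prop:flow} and~\ref{prop:large} give $V(\eps)\ge W(\eta)$ for all $\eta<\eps$. Letting $\eta\uparrow\eps$ and using Proposition~\ref{prop:upper} gives (b). By (b), $1-V(\eps)\le2(1-\eps)$. The second inequality in \eqref{eq:upper} matches this up to $O((1-\eps)^{4/3})$, which proves (c). For $\eps>1$, apply Lemma~\ref{lem:super}'s initial maneuver with $N\ge5$, and then let every robot capture $m_d$. The capture takes bounded time, and the deployment is constant afterwards.
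\end{proof}

\section{Numerical Values}\label{sec:num}

The table evaluates the formulas of Theorem~\ref{thm}, in units of $s$. No simulation is involved.
\begin{center}
\begin{tabular}{cccc}
$\eps$ & $V_{\rm sp}(\eps)$ & lower bound on $V(\eps)$ & upper bound on $V(\eps)$\\\hline
$0.1$ & $0.067$ & $0.075$ & $0.085$\\
$0.5$ & $0.333$ & $0.385$ & $0.500$\\
$0.9$ & $0.600$ & $0.818$ & $0.900$
\end{tabular}
\end{center}
The source-seeking simulation of \cite{source} uses $s=15$ and $\omega_m=\pi/4$. With these values and $u=\pi/8$, some reference holds a chosen robot almost opposite to $m_d$ forever. Twelve robots can nevertheless move their centroid along every reference at any positive speed below $5$. A large swarm with memory exceeds $5.78$, and no causal controller exceeds $7.5$.

\section{Conclusion}\label{sec:end}

Steering the centroid extends direction tracking with a bounded, non-degenerate deployment to every positive turn rate. When the robots turn slower than the reference, the cost in speed is now known exactly for set-point controllers. For all causal controllers, it is known to first order as $u\uparrow\omega_m$.

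We have not determined $V(\eps)$ exactly. The two bounds differ by a factor of at most $4/3$, and by a factor tending to $\pi/3$ as $\eps\to0$. The supervisor is centralized and ignores collisions, and we did not optimize the size of the deployment or the number of robots needed with memory. Whether the estimated direction remains ascending at that size depends on the scalar field. A distributed supervisor, and the trade-off between speed and deployment size, are natural next questions.

\end{document}
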